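# A Sharp Smoothness Barrier for Linearized Merit Functions for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The merit function and the successive quadratic programming algorithm of Taji and Fukushima use only values and gradients of the convex constraints, yet their analysis assumes second derivatives. We determine how far this assumption can be weakened. Suppose that the mapping has a positive definite Jacobian, that Slater's condition holds, and that the constraint gradients have a concave modulus of continuity $\omega$. If $\liminf_{s\downarrow0}\omega(s)/s^{1/3}=0$, then every feasible point that is stationary along all tangent directions is a solution. For a solvable problem, the algorithm then converges from any feasible point once the penalty parameter is large. If the condition on $\omega$ fails and the dimension is at least three, then *every* continuous merit function computed from the mapping and the constraint linearization at the current point has, for some such constraint, an interior stationary point that is not a solution. Thus the Hölder exponent $1/3$ is a barrier for this whole class of merit functions.

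We also consider strongly monotone Lipschitz mappings and $\alpha$-Hölder constraint gradients with $1/3<\alpha<1$. With a large penalty parameter, the dimension-independent worst-case squared error after $k$ iterations is of exact order $k^{-(3\alpha-1)/(1-\alpha)}$. The lower bound is attained by projection problems with one $C^\infty$ constraint, in dimension proportional to $k$.

## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, we consider the variational inequality problem of finding $x^*\in S$ with

$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in S,\tag{1}$$

where

$$S=\{x\in\mathbb R^n\mid c_i(x)\le0,\ i=1,\dots,m\}\tag{2}$$

and the functions $c_i$ are convex. Applications and basic theory are surveyed in [10].

A merit function for (1) is nonnegative on $S$ and vanishes there exactly at the solutions. Fukushima's regularized gap function [8] is a standard example, but each evaluation requires a projection onto $S$. Taji and Fukushima [12] avoided this projection by using the polyhedron

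$$T(x)=\{y\mid c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ i=1,\dots,m\}\tag{3}$$

and the function

$$f(x)=\max\left\{-\langle F(x),y-x\rangle-\tfrac12\langle y-x,G(y-x)\rangle\;\middle|\;y\in T(x)\right\},\tag{4}$$

where $G$ is symmetric and positive definite. For positive definite $\nabla F$ and under Slater's condition, they proved that stationary points of $f$ on $S$ solve (1). They also obtained a convergent successive quadratic programming algorithm. Both results assume twice continuously differentiable constraints, although (4) contains no second derivative. Han's analysis [9] of the corresponding algorithm for optimization needs only first derivatives.

Bigi and Passacantando [3, 4] extended this approach to equilibrium problems, again with twice differentiable constraints. Descent on gap functions with locally Lipschitz data is treated in [2]. Methods that combine linearized constraints with predetermined step sizes appear in [7, 15], and query lower bounds for methods based on quadratic subproblems are given in [14]. In unconstrained minimization, a line search on (4) minimizes a norm of the gradient. Upper bounds for that search with Lipschitz gradients are discussed in [13]. To our knowledge, the smoothness that a merit function with linearized constraints actually requires has not been determined.

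In this paper, we show that the requirement is

$$\liminf_{s\downarrow0}\frac{\omega(s)}{s^{1/3}}=0,\tag{5}$$

where $\omega$ is a concave modulus of continuity of the gradients $\nabla c_i$. Under (5), the two results of [12] remain true, with stationarity understood along all tangent directions (Theorems 2.2 and 4.1). Our main result is the converse for $n\ge3$. If (5) fails, no continuous merit function built from the linearization at the current point can exclude false stationary points, even when $F(x)=x$ (Theorem 3.2). We also give a planar example with Hölder exponent $1/3$ in which the algorithm stops at a nonsolution from an open set of starting points. Finally, for strongly monotone Lipschitz mappings and Hölder exponents in $(1/3,1)$, we prove matching upper and lower bounds on its dimension-independent rate of convergence (Theorems 5.1 and 5.2).

## 2 Stationary Points of the Merit Function

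In this section, we prove that (5) is sufficient for descent. Throughout the paper, the functions $c_i$ are convex and continuously differentiable, and Slater's condition holds: some $\hat x$ satisfies $c_i(\hat x)<0$ for all $i$. We write $a_+=\max(a,0)$. We take $G=I$, since the change of variables $x\mapsto G^{1/2}x$ reduces the general case to this one and affects only constants.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We write $c\in C^{1,\omega}$ if on each bounded set there is a constant $K$ with
$$\|\nabla c(x)-\nabla c(y)\|\le K\omega(\|x-y\|).$$
For $\omega(s)=s^\alpha$ this class is denoted by $C^{1,\alpha}$.

Let $x+d(x)$ be the maximizer in (4). We use the following facts from [12, Lemma 2.1, Theorems 2.2 and 2.7], whose proofs need only first derivatives: $d$ and $f$ are continuous, $x$ solves (1) if and only if $d(x)=0$, and $f$ is a merit function.

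The nonempty set $\Lambda(x)$ of multipliers consists of the vectors $\lambda\ge0$ which, with $d=d(x)$, satisfy

$$F(x)+d+\sum_i\lambda_i\nabla c_i(x)=0,\qquad\lambda_i[c_i(x)+\langle\nabla c_i(x),d\rangle]=0\quad(i=1,\dots,m).\tag{6}$$

By (6) and convexity, $-\sum_i\lambda_ic_i(\hat x)\le\langle F(x)+d,\hat x-x-d\rangle$. Hence the multipliers are bounded on bounded sets. Quadratic programming duality gives

$$f(x)=\min_{\lambda\ge0}\left\{\frac12\Big\|F(x)+\sum_i\lambda_i\nabla c_i(x)\Big\|^2-\sum_i\lambda_ic_i(x)\right\},\tag{7}$$

and the minimum is attained on $\Lambda(x)$. For $r\ge0$, the penalty function $\theta_r=f+r\sum_i(c_i)_+$ therefore satisfies

$$\theta_r(x)=\tfrac12\|d(x)\|^2+R_r(x),\qquad R_r(x)=\sum_i\big(r\,c_i(x)_+-\lambda_ic_i(x)\big),\tag{8}$$

for any $\lambda\in\Lambda(x)$. The function $R_r$ is continuous, and $R_r(x)\ge0$ if $x\in S$ or $r\ge\|\lambda\|_\infty$. For a single constraint $c$, formula (7) becomes

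$$f(x)=\frac12\|F(x)\|^2-\frac{\big(c(x)-\langle\nabla c(x),F(x)\rangle\big)_+^2}{2\|\nabla c(x)\|^2},\tag{9}$$

where the fraction is zero if $\nabla c(x)=0$.

**Definition 2.1** Let $\phi'_-(x;v)=\liminf_{t\downarrow0}[\phi(x+tv)-\phi(x)]/t$. A point $x\in S$ is *stationary* for $\phi$ if

$$\phi'_-(x;y-x)\ge0\quad\text{for all }y\in T(x).\tag{10}$$

The vectors $y-x$ in (10) generate the tangent cone of $S$ at $x$. For $f$ and twice continuously differentiable constraints, it is equivalent to test only $y\in S$; see the proof of [12, Theorem 2.10].

**Theorem 2.2** *Let $c_i\in C^{1,\omega}$ for all $i$, where $\omega$ satisfies (5). Then, for every $x\in\mathbb R^n$ and $r\ge0$, the vector $d=d(x)$ satisfies*

$$(\theta_r)'_-(x;d)\le-\langle d,\nabla F(x)d\rangle-R_r(x).\tag{11}$$

*In particular, if $x\in S$ is stationary for $f$ and $\nabla F(x)$ is positive definite, then $x$ solves (1).*

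The proof rests on two lemmas.

**Lemma 2.3** *Let $d=d(x)$, $\lambda\in\Lambda(x)$, $\ell=\sum_i\lambda_ic_i$ and $0<t\le1$. Put*
$$\Delta_F=F(x+td)-F(x),\qquad\Delta=\nabla\ell(x+td)-\nabla\ell(x),$$
*and $\varepsilon_i=c_i(x+td)-c_i(x)-t\langle\nabla c_i(x),d\rangle$. Then*

$$\theta_r(x+td)\le\theta_r(x)-tR_r(x)+\big(\|\Delta_F\|^2-\langle\Delta_F,d\rangle\big)+\big(\|\Delta\|^2-\langle\Delta,d\rangle\big)+r\sum_i\varepsilon_i.\tag{12}$$

**Proof.** Use $\lambda$ as a trial vector in (7) at $x+td$. By (6), the quadratic term is
$$\tfrac12\|-d+\Delta_F+\Delta\|^2\le\tfrac12\|d\|^2-\langle\Delta_F+\Delta,d\rangle+\|\Delta_F\|^2+\|\Delta\|^2.$$
Moreover, $\varepsilon_i\ge0$ and
$$c_i(x+td)=(1-t)c_i(x)+t[c_i(x)+\langle\nabla c_i(x),d\rangle]+\varepsilon_i.$$
Hence $c_i(x+td)_+\le(1-t)c_i(x)_++\varepsilon_i$ and $\lambda_ic_i(x+td)\ge(1-t)\lambda_ic_i(x)$. Adding these estimates gives (12). □

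The direct bound $\|\Delta\|^2=O(t^{2\alpha})$ would give descent only for $\alpha>1/2$. To reach $1/3$, we use the fact that convexity makes $\langle\Delta,d\rangle$ large when $\Delta$ is large. The next lemma is a form of the classical cocoercivity inequality for uniformly smooth convex functions; compare [1].

**Lemma 2.4** *Let $\ell$ be convex and continuously differentiable, let $t>0$, and put $\Delta=\nabla\ell(x+td)-\nabla\ell(x)$. Suppose that $\nabla\ell$ has modulus $K\omega$ on the ball with center $x$ and radius $t(\|d\|+\|\Delta\|)$. If $\beta>0$ and $K\omega(t\beta)\le\beta/2$, then $\|\Delta\|^2-\langle\Delta,d\rangle\le\beta^2$.*

**Proof.** Since $\langle\Delta,d\rangle\ge0$, we may assume $\|\Delta\|>\beta$. As $\omega(s)/s$ is nonincreasing, $K\omega(t\|\Delta\|)\le\|\Delta\|/2$. With $y=x+td$, it follows that
$$\ell(x)+\langle\nabla\ell(x),y-t\Delta-x\rangle\le\ell(y-t\Delta)\le\ell(y)-t\langle\nabla\ell(y),\Delta\rangle+\tfrac t2\|\Delta\|^2.$$
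Thus $\ell(y)-\ell(x)-\langle\nabla\ell(x),y-x\rangle\ge\frac t2\|\Delta\|^2$. Exchanging $x$ and $y$ and adding, we obtain $\langle\Delta,d\rangle\ge\|\Delta\|^2$. □

**Proof of Theorem 2.2.** Take $s_j\downarrow0$ with $\omega(s_j)/s_j^{1/3}\to0$. Fix $\epsilon>0$ and put $\beta_j=\epsilon s_j^{1/3}$ and $t_j=s_j/\beta_j$. Then $t_j\to0$. For large $j$, Lemma 2.4 applies with $t=t_j$ and $\beta=\beta_j$, and bounds the second parenthesis in (12) by $\beta_j^2=\epsilon^3t_j$. The first parenthesis is $-t_j\langle d,\nabla F(x)d\rangle+o(t_j)$, and $\varepsilon_i=o(t_j)$. Since $\epsilon$ is arbitrary, (11) follows.

If $x\in S$ is stationary for $f=\theta_0$, then (10) with $y=x+d$ and (11) give $\langle d,\nabla F(x)d\rangle\le0$. Hence $d=0$. □

**Remark 2.5** At boundary points, the tangent directions in (10) are needed for every Hölder exponent $0<\alpha<1$. Let $x=(s,y)\in\mathbb R^2$, $F(x)=x-(1,-1)$ and
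$$c(x)=s^2-y+(\|x\|-s)^{1+\alpha}.$$
Then $c$ is convex, $c\in C^{1,\alpha}$ and $d(0)=(1,0)$. Every nonzero $v=(s,y)\in S$ has $y>0$, and expanding (9) gives
$$f(tv)-f(0)=(1+\alpha)\frac{(\|v\|-s)^{1+\alpha}}{\|v\|}\,t^\alpha+o(t^\alpha).$$
Thus $f$ initially increases along every feasible segment from the nonsolution $0$. The counterexamples in Sections 3 and 4 occur at interior points, where this distinction does not arise.

## 3 A Barrier for All Linearized Merit Functions

In this section, we show that no other choice of merit function weakens (5). It suffices to consider one constraint. We fix $F$ and allow the merit function to depend on all of $F$ in any way.

**Definition 3.1** A *linearized merit function* for $F$ is a continuous real function $\Psi$ on
$$\{(x,\gamma,a)\in\mathbb R^n\times\mathbb R\times\mathbb R^n\mid a\ne0\text{ or }\gamma<0\}$$
such that
$$\phi_c(x)=\Psi(x,c(x),\nabla c(x))$$
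is a merit function for (1) on $S=\{x\mid c(x)\le0\}$, for every continuously differentiable convex $c$ satisfying Slater's condition.

The functions $f$, $\theta_r$ and $\|d(\cdot)\|^2$ are of this form. So are their variants with a continuous positive definite matrix $G(x)$.

**Theorem 3.2** *Let $n\ge3$, let $F$ not vanish identically, and let $\Psi$ be any linearized merit function for $F$. Then there are a convex function $c\in C^{1,1/3}$ with compact $S$ and a point $\bar x$ with $c(\bar x)<0$ such that $\bar x$ does not solve (1), but*

$$\liminf_{t\downarrow0}\frac{\phi_c(x(t))-\phi_c(\bar x)}{t}>0\tag{13}$$

*for every arc $x(t)=\bar x+tv+O(t^2)$ with $v\ne0$.*

Thus $\bar x$ is stationary, and a second-order correction of the search path does not restore local descent. To prove the theorem, we first find a point at which $\Psi$ grows at least quadratically when $a$ is tilted in a certain direction. Since $\Psi$ is only continuous, we touch it from below by a smooth function, as in the theory of viscosity solutions [6].

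**Lemma 3.3** *Under the assumptions of Theorem 3.2, there are $\bar w=(\bar x,\bar\gamma,\bar a)$ with $\bar\gamma<0$ and $F(\bar x)\ne0$, a unit vector $b$, and constants $\delta,M>0$ such that*

$$\Psi(x,\gamma,\bar a+g+\tau b)-\Psi(\bar w)\ge\delta\tau^2-M\big(\|x-\bar x\|+|\gamma-\bar\gamma|+\|g\|\big)\tag{14}$$

*whenever $g\perp b$ and $(x,\gamma,g,\tau)$ is near $(\bar x,\bar\gamma,0,0)$.*

**Proof.** Choose $x_0$ with $F(x_0)\ne0$. Put $a_0=-F(x_0)/\|F(x_0)\|$, and let $\pi$ be the orthogonal projection onto $a_0^\perp$.

Applying Definition 3.1 to affine constraints shows that $\Psi\ge0$ when $\gamma\le0$. The point $x_0$ solves (1) on the half-space $\{x\mid\langle a,x-x_0\rangle\le0\}$ exactly when $a$ is a positive multiple of $a_0$. Hence $\Psi(x_0,0,a_0)=0$. By compactness, there is also $\delta>0$ with $\Psi(x_0,0,a_0+v)\ge3\delta$ for all unit vectors $v\perp a_0$.

For $w=(x,\gamma,a)$, define
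$$\sigma(w)=\|x-x_0\|^2+\gamma^2+\langle a-a_0,a_0\rangle^2,\qquad Q=\{w\mid\gamma\le0,\ \sigma(w)\le\epsilon,\ \|\pi a\|\le1\}.$$
Take $\epsilon\in(0,1)$ so small that $F(x)\ne0$ on the compact set $Q$, and that $\Psi\ge2\delta$ at the points of $Q$ with $\|\pi a\|=1$. For $\gamma<0$ and a parameter $\nu>0$, let
$$\chi(w)=\delta\|\pi a\|^2-\frac{2\delta}{\epsilon}\sigma(w)+\frac\nu\gamma.$$

On $Q$, the function $\Psi-\chi$ is at least $\delta$ where $\|\pi a\|=1$ or $\sigma=\epsilon$, and it tends uniformly to $+\infty$ as $\gamma\uparrow0$. It is less than $\delta$ at $(x_0,\gamma,a_0)$ if first $|\gamma|$ and then $\nu$ are chosen small. For this $\nu$, it attains its minimum at an interior point $\bar w$ of $Q$. Consequently,
$$\Psi(w)-\Psi(\bar w)\ge\chi(w)-\chi(\bar w)\quad\text{for }w\text{ near }\bar w.$$

Since $n\ge3$, there is a unit vector $b$ orthogonal to both $a_0$ and $\bar a$. For $g\perp b$,
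$$\chi(x,\gamma,\bar a+g+\tau b)=\chi(x,\gamma,\bar a+g)+\delta\tau^2.$$
As $\chi$ is Lipschitz continuous near $\bar w$, this proves (14). □

**Proof of Theorem 3.2.** Write $x-\bar x=u+yb$ with $u\perp b$ and $y\in\mathbb R$. For $A>0$, define

$$\varphi(u,y)=\big(y+\|u\|^{3/2}\big)_+^{4/3}+(-y)_+^{4/3},\qquad c(x)=\bar\gamma+\langle\bar a,x-\bar x\rangle+A\varphi(u,y).\tag{15}$$

Each term of $\varphi$ is a nondecreasing convex function of a convex function, so $c$ is convex. The derivatives are
$$\nabla_u\varphi=2\big(y+\|u\|^{3/2}\big)_+^{1/3}\frac{u}{\|u\|^{1/2}},\qquad\partial_y\varphi=\frac43\Big[\big(y+\|u\|^{3/2}\big)_+^{1/3}-(-y)_+^{1/3}\Big],$$
with $\nabla_u\varphi=0$ at $u=0$. They are $1/3$-Hölder on bounded sets. Since $\varphi\ge|y|^{4/3}$ and $\varphi\ge2^{-4/3}\|u\|^2$, the set $S$ is compact. We have $c(\bar x)=\bar\gamma<0$, $\nabla c(\bar x)=\bar a$ and $F(\bar x)\ne0$. Hence $\bar x$ is not a solution.

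Consider an arc as in the theorem, normalized so that $\|v\|=1$. Along it,
$$\|x(t)-\bar x\|+|c(x(t))-\bar\gamma|\le(1+\|\bar a\|)t+o(t).$$
We apply (14) with $g=A\nabla_u\varphi$ and $\tau=A\,\partial_y\varphi$.

If $\langle v,b\rangle\ne0$, then $\tau^2$ is of exact order $t^{2/3}$, while $\|g\|=O(t^{5/6})$. The quotient in (13) therefore tends to $+\infty$.

If $\langle v,b\rangle=0$, then $y=O(t^2)$ and $\|u\|=t+o(t)$. Hence $\tau^2=\frac{16}9A^2t+o(t)$ and $\|g\|=2At+o(t)$. The lower limit in (13) is at least
$$\tfrac{16}9\delta A^2-M(1+\|\bar a\|+2A).$$
This is positive for a sufficiently large $A$, chosen independently of the arc. □

**Corollary 3.4** *Let $n\ge3$, let $\nabla F$ be positive definite everywhere, and let $\omega$ be a modulus. The following statements are equivalent.*

1. *Some linearized merit function for $F$ has only solutions as stationary points, for every convex $c\in C^{1,\omega}$ satisfying Slater's condition.*
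2. *The function $f$ has this property.*
3. *The modulus $\omega$ satisfies (5).*

**Proof.** Statement 3 implies statement 2 by Theorem 2.2, and statement 2 implies statement 1. If (5) fails, then $C^{1,1/3}\subset C^{1,\omega}$, and Theorem 3.2 shows that statement 1 is false. □

Theorem 3.2 cannot be strengthened to make $\bar x$ a local minimizer. We show this by means of the resolvent path of a monotone operator [5].

**Proposition 3.5** *If $\nabla F$ is positive definite everywhere, then every local minimizer of $f$ on $S$ solves (1). No condition on the modulus of $\nabla c_i$ is needed.*

**Proof.** Let $x\in S$, $d=d(x)\ne0$ and $\lambda\in\Lambda(x)$. Put $I=\{i\mid c_i(x)<0\}$ and $V=F+\sum_{i\in I}\lambda_i\nabla c_i$. For $t>0$, the variational inequality on $S$ with the strongly monotone mapping $z\mapsto V(z)+(z-x)/t$ has a solution $x_t=x+td_t$, with multipliers $\nu_i\ge0$ [10]. Thus
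$$V(x_t)+d_t+\sum_i\nu_i\nabla c_i(x_t)=0,\qquad\nu_ic_i(x_t)=0.$$
It follows from (7) that

$$f(x_t)\le\tfrac12\|d_t\|^2-\sum_{i\in I}\lambda_ic_i(x_t).\tag{16}$$

By (6), $\langle V(x)+d,x_t-x\rangle\ge0$. Also $\langle V(x_t)+d_t,x-x_t\rangle\ge0$. Adding these inequalities and using convexity gives
$$\langle d-d_t,d_t\rangle\ge\langle F(x_t)-F(x),d_t\rangle\ge0.$$
Hence $\|d_t\|\le\|d\|$. For some $\mu>0$ and all small $t$, we then have $\langle d-d_t,d_t\rangle\ge\mu t\|d_t\|^2$, so that
$$\tfrac12\|d_t\|^2\le\tfrac12\|d\|^2-\mu t\|d_t\|^2-\tfrac12\|d-d_t\|^2.$$
Convexity and (6) also give
$$\lambda_ic_i(x_t)\ge(1-t)\lambda_ic_i(x)+t\lambda_i\langle\nabla c_i(x),d_t-d\rangle.$$
Substituting in (16), we obtain, for some constant $C$ and all small $t$,
$$f(x_t)-f(x)\le-\mu t\|d_t\|^2-\tfrac12\|d-d_t\|^2+Ct\|d-d_t\|\le-\tfrac12\mu t\|d\|^2+C^2t^2<0.$$
Since $x_t\in S$ and $x_t\to x$, the point $x$ is not a local minimizer. □

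## 4 Successive Quadratic Programming Algorithm

In this section, we show that (5) also decides the convergence of the algorithm of [12], which is as follows.

**Algorithm**

**Step 0** Fix a starting point $x^0$ and a penalty parameter $r$, and put $k=0$.

**Step 1** Compute $d^k=d(x^k)$ from the quadratic program in (4).

**Step 2** Take any global minimizer $t_k$ of $\theta_r(x^k+td^k)$ over $0\le t\le1$. Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.

Part (b) of the next theorem also removes, for feasible starting points, the boundedness assumption of [12, Theorem 3.2].

**Theorem 4.1** *Let $\nabla F$ be positive definite everywhere, and let $c_i\in C^{1,\omega}$ for all $i$, where $\omega$ satisfies (5).*

*(a) If $\{x^k\}$ is bounded and each $\Lambda(x^k)$ contains a vector $\lambda^k$ with $\|\lambda^k\|_\infty\le r$, then $\{x^k\}$ converges to the unique solution of (1).*

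*(b) If (1) has a solution and $x^0\in S$, then the assumptions of (a) hold for all sufficiently large $r$.*

**Proof.** (a) Let $\bar x$ be an accumulation point. The nonincreasing sequence $\theta_r(x^k)$ converges to $\theta_r(\bar x)$. Passing to the limit in $\theta_r(x^{k+1})\le\theta_r(x^k+td^k)$ gives
$$\theta_r(\bar x)\le\theta_r(\bar x+td(\bar x))\quad\text{for }0\le t\le1.$$
By continuity, $R_r(\bar x)\ge0$. Hence (11) forces $d(\bar x)=0$. Since $F$ is strictly monotone, the solution is unique, and the whole sequence converges to it.

(b) Let $x^*$ be the solution, let $\lambda^*\in\Lambda(x^*)$, and let $r\ge\|\lambda^*\|_\infty$. For any $x$, put $e=x-x^*$ and $d=d(x)$, and take $\lambda\in\Lambda(x)$. Convexity and (6) give
$$\langle F(x)+d,e\rangle\le-\sum_i\lambda_ic_i(x),\qquad-\langle F(x^*),e\rangle\le\sum_i\lambda_i^*c_i(x).$$
Therefore

$$\langle F(x)-F(x^*),e\rangle+\langle d,e\rangle\le R_r(x).\tag{17}$$

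At $x=x^k$ we have $\theta_r(x)\le\theta_r(x^0)=f(x^0)$. Hence (8) and (17) yield, for $0\le t\le1$,
$$\tfrac12\|e+td\|^2\le\tfrac12\|e\|^2+t\big[f(x^0)-\langle F(x)-F(x^*),e\rangle\big].$$
Let $\delta=\min_{\|v\|=1}\langle F(x^*+v)-F(x^*),v\rangle>0$. By monotonicity, $\langle F(x)-F(x^*),e\rangle\ge\delta\|e\|$ when $\|e\|\ge1$.

Thus a step does not increase $\|e\|$ if $\|e\|\ge\max\{1,f(x^0)/\delta\}$, and no step increases $\|e\|^2$ by more than $2f(x^0)$. The iterates therefore stay in a ball that does not depend on $r$. The multipliers are bounded on this ball, which proves (b). □

The remaining examples are projection problems with one constraint. For $F(x)=x-p$ and $m=1$, (6) and (9) give

$$\lambda=\frac{(c(x)+\langle\nabla c(x),p-x\rangle)_+}{\|\nabla c(x)\|^2},\qquad d(x)=p-x-\lambda\nabla c(x),\qquad2f(x)=\|x-p\|^2-\lambda^2\|\nabla c(x)\|^2.\tag{18}$$

Here $\lambda\|\nabla c(x)\|$ is the distance from $p$ to $T(x)$.

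**Proposition 4.2** *Let $x=(s,y)\in\mathbb R^2$, $F(x)=x-(2,0)$, $A=10^5$ and*
$$c(x)=s-1+A\Big[\big(y+s_+^{3/2}\big)_+^{4/3}+(-y)_+^{4/3}\Big].$$
*The function $c$ is convex, belongs to $C^{1,1/3}$ and satisfies Slater's condition. The origin is not a solution. Nevertheless, there is a nonempty open set of feasible starting points from which, for every $r\ge1$, the algorithm gives $x^k=0$ for all $k\ge2$.*

**Proof.** Convexity and smoothness follow as for (15). Since $c(0)=-1$ and $F(0)\ne0$, the origin is a Slater point and is not a solution. As $0\in T(x)$, (18) gives

$$2\theta_r(x)\ge-4+2c(x)_+\quad\text{for all }x.\tag{19}$$

For $s\le0$ we have $c=s-1+A|y|^{4/3}$. Put $b=\frac43A|y|^{1/3}$. Then $\lambda=(1-\frac13A|y|^{4/3})_+/(1+b^2)$, and

$$2\theta_r(s,y)\ge(2-s)^2-\frac1{1+b^2}\qquad(s\le0),\tag{20}$$

with equality if $y=0$. In particular, $2\theta_r(0)=3$.

For $s>0$ we have $\nabla c(s,0)=(1+2As,\frac43A\sqrt s)$. If $0<s\le1/100$, then
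$$2f(s,0)\ge(2-s)^2-\frac{(1+4As)^2}{1+\frac{16}9A^2s}>3,$$
because $(1+4As)^2\le1+A^2s<(1-4s)(1+\frac{16}9A^2s)$. If $s\ge1/100$, then $c(s,0)\ge9$, and (19) gives $2\theta_r(s,0)>3$. Thus the origin is the unique minimizer of $\theta_r$ on the $s$-axis. At every $x=(s,0)$ with $s\le0$ we have $x+d(x)=(1,0)$, so the next iterate is the origin.

It remains to show that $x^1$ lies on the negative $s$-axis whenever $x^0$ belongs to the open set
$$\{(s,y)\mid-2<s<-1,\ y>0,\ 1<b<2\}.$$
On this set $y<10^{-14}$ and $c<0$, and (18) gives $2<d_s<4$ and $d_y<-1/3$. Hence $x^0+td^0$ meets the axis at a time $\bar t<10^{-13}$, at a point $(\bar s,0)$ with $-2<\bar s<-0.9$. There $2\theta_r=(2-\bar s)^2-1<15$. Every other step gives a larger value:

- For $t<\bar t$, this follows from (20), since $s<\bar s$.
- For $t=\bar t+\tau$ with $0<\tau\le1/100$, we have $s<0$ and $(2-s)^2\ge(2-\bar s)^2-32\tau$. Also $b^2\ge A^2(\tau/3)^{2/3}\ge100\tau$, so $1/(1+b^2)\le1-50\tau$. Now apply (20).
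- For $t\ge\bar t+1/100$, we have $c\ge-3+A\cdot300^{-4/3}>40$, and (19) applies.

Therefore $x^1=(\bar s,0)$. □

## 5 Rate of Convergence

In this section, we measure how the algorithm slows down as the Hölder exponent decreases to $1/3$. Put
$$q=\frac{3\alpha-1}{1-\alpha}.$$

**Theorem 5.1** *Let $1/3<\alpha<1$. Suppose that, on $\mathbb R^n$, the mapping $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and each $\nabla c_i$ is $\alpha$-Hölder with constant $K$. Suppose that $r$ bounds the maximum norm of a multiplier vector at the solution $x^*$ and at each iterate. Then*
$$0\le\theta_r(x^k)\le Ck^{-q},\qquad\|x^k-x^*\|^2\le Ck^{-q}\qquad(k\ge1),$$
*where $C$ depends only on $\alpha,\mu,L,K,m,r$ and an upper bound for $\theta_r(x^0)$.*

**Proof.** We estimate the terms of (12) at $x^k$, for $0<t\le\bar t=\min\{1,\mu/(4L^2)\}$. The first parenthesis is at most $-\frac34\mu t\|d\|^2$. Put $K'=mrK$. Lemma 2.4 with $\beta=(2K't^\alpha)^{1/(1-\alpha)}$ bounds the second parenthesis by a constant times $t^{2\alpha/(1-\alpha)}=t^{1+q}$. By Young's inequality,
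$$r\sum_i\varepsilon_i\le K'(t\|d\|)^{1+\alpha}\le\tfrac14\mu t\|d\|^2+C_0t^{(1+\alpha)/(1-\alpha)}.$$
Since $R_r(x^k)\ge0$, we obtain, with $\kappa=\min\{1,\mu\}$,
$$0\le\theta_r(x^{k+1})\le(1-\kappa t)\theta_r(x^k)+C_1t^{1+q}.$$

Take $t=(q+1)/(\kappa k)$, which is at most $\bar t$ for all $k$ beyond some $k_0$. If $\theta_r(x^k)\le Ck^{-q}$ and $C\ge C_1((q+1)/\kappa)^{1+q}$, then
$$\theta_r(x^{k+1})\le Ck^{-q}(1-q/k)\le C(k+1)^{-q}.$$
Enlarging $C$ to cover $k\le k_0$ proves the first estimate. The second follows because (17) implies $\mu\|x^k-x^*\|^2\le2R_r(x^k)+\|d^k\|^2/\mu$. □

The exponent $q$ cannot be improved, even for infinitely differentiable constraints.

**Theorem 5.2** *For every $\alpha\in[1/3,1)$ there is $\kappa>0$ with the following property. For each integer $\bar k\ge1$ there are a dimension $n\le\bar k/\kappa$, a mapping $F(x)=x-p$, a $C^\infty$ convex constraint $c$, and a point $x^0$ such that:*

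*(a) $\nabla c$ is $\alpha$-Hölder on $\mathbb R^n$ with constant $1$, the multiplier is at most $2$ at every point, $c(x^0)<0$, and $f(x^0)\le1$;*

*(b) for every $r\ge0$, every run of the algorithm from $x^0$ satisfies*
$$\theta_r(x^{\bar k})\ge\kappa\bar k^{-q},\qquad\|x^{\bar k}-x^*\|^2\ge\kappa\bar k^{-q}.$$

The construction places a row of obstacles between $x^0$ and $x^*$. A segment that starts just before an obstacle is deflected around it. A segment that starts earlier hits the obstacle, and the merit function increases. Hence the line search passes only one obstacle per iteration. As in the classical lower bounds of Nemirovsky and Yudin [11], each iteration involves a new coordinate.

**Proof.** Let $B$ be a large integer. Take an integer $N\ge B^2$ and a number $\rho\in(0,1/B]$, and put
$$D=B^{3/2},\qquad h=\frac1{ND}.$$
The constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to $B\to\infty$, uniformly in $N$, $\rho$ and all points and indices under consideration.

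*Part 1: one obstacle.* Fix a $C^\infty$ convex function $\zeta$ with $\zeta(\tau)=\tau_+$ for $|\tau|\ge1$. Then
$$0\le\zeta(\tau)-\tau\zeta'(\tau)\le\zeta'(\tau)\le1.$$
The first inequality holds because $\zeta-\tau\zeta'$ vanishes for $|\tau|\ge1$ and has derivative $-\tau\zeta''$. The second holds because each tangent line of $\zeta$ is at most $\zeta(-1)=0$ at $-1$.

Let $w(\xi)=\frac1{10}\sqrt{1+\xi^2}$. For an affine function $l(\xi,\eta)$, define $[l]=w\,\zeta(l/w)$. With $\tau=l/w$,

$$\begin{aligned}
[l]&=\zeta'l+(\zeta-\tau\zeta')w,\qquad\nabla[l]=\zeta'\nabla l+(\zeta-\tau\zeta')\nabla w,\\
\nabla^2[l]&=\frac{\zeta''}{w}(\nabla l-\tau\nabla w)(\nabla l-\tau\nabla w)^T+(\zeta-\tau\zeta')\nabla^2w.
\end{aligned}\tag{21}$$

Thus $[l]$ is smooth and convex. Its value and gradient agree with those of $l$ where $l\ge w$, and vanish where $l\le-w$. Set
$$l_1=\eta+3B(\xi+D/2),\qquad l_2=\eta+\xi/2,\qquad\psi=[l_1]+B[l_2].$$
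By (21), $0\le\psi_\xi\le4B$ and $0\le\psi_\eta\le1+B$. Comparing $l_1$ and $l_2$ with $\pm w$ gives the following properties for large $B$.

- **(P1)** If $\xi\le-2D/3$, then $\psi$ and $\nabla\psi$ vanish at $(\xi,0)$.
- **(P2)** If $\xi\ge-D/4$, then $\psi_\eta(\xi,0)\ge1$. Moreover, $\psi_\eta(-1,0)=1$, and $\psi_\eta(\xi,0)=1+B$ for $\xi\ge1$.
- **(P3)** We have $\psi=l_1$ and $\nabla\psi=\nabla l_1$ on
$$W=\{(\xi,\eta)\mid\xi\ge D/4,\ -2B(\xi+D/4)\le\eta\le-\tfrac34(\xi-1)\}.$$

For (P3), note that $l_1\ge B(\xi+D)\ge w$ and $l_2\le(3-\xi)/4\le-w$ on $W$.

*Part 2: the problem.* Write $x=(z,u)\in\mathbb R^{N+2}$ with $u=(s,y_1,\dots,y_N)$. Introduce the scaled coordinates $\xi=s/(h\rho)$ and $\eta_j=y_j/(h^{3/2}\rho)$. Define
$$\varphi_j(u)=h^2\rho^2\psi(\xi-jD,\eta_j),\qquad\varphi=\sum_{j=1}^N\varphi_j,\qquad c(x)=\varphi(u)-z.$$
Let $\bar u=(\rho,0,\dots,0)$, $p=(-1,\bar u)$ and $x^0=(\rho^2,0)$. The point $\bar u$ has $\xi=ND$. By (P1) and (18), $c(x^0)=-\rho^2$ and $f(x^0)\le1$.

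Put
$$X_j=\varphi_j(u)+\langle\nabla\varphi_j(u),\bar u-u\rangle,\qquad X=\sum_jX_j,$$
$$Z=\sum_j\psi_\eta(\xi-jD,\eta_j)^2,\qquad Y=\|\nabla\varphi\|^2=(\partial_s\varphi)^2+h\rho^2Z.$$
By (21), any tangent plane of $[l]$ is a combination of $l$ and a tangent plane of $w$, with coefficients in $[0,1]$. Every tangent plane of $w$ is bounded in absolute value by $w$. Evaluating at $\bar u$, we get $X_j=O(Bh\rho^2)$ for every $u$. Also $0\le\partial_s\varphi_j\le4Bh\rho$. Since $Nh=1/D$, it follows that everywhere
$$X=o(\rho^2),\qquad0\le\partial_s\varphi=o(\rho),\qquad Y=o(1).$$
Now (18) reads

$$\lambda=\frac{1+X}{1+Y}=1+o(1),\qquad f(x)=\frac12\|x-p\|^2-\frac{(1+X)^2}{2(1+Y)}.\tag{22}$$

In particular, $\lambda\le2$. The solution satisfies $x^*=p-\lambda\nabla c(x^*)$, so $s^*=(1+o(1))\rho$.

Consider two points $x$ and $\tilde x$ at which the tangent planes of all but at most $J$ of the functions $\varphi_j$ coincide. Both $X$ and $(\partial_s\varphi)^2$ differ by $O(JBh\rho^2)$ between these points. The mean value theorem in the variables $(X,Y)$ gives

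$$f(x)-f(\tilde x)=\tfrac12\|x-p\|^2-\tfrac12\|\tilde x-p\|^2+h\rho^2\Big[\big(\tfrac12+o(1)\big)(Z-\tilde Z)+O(BJ)\Big].\tag{23}$$

*Part 3: the iterates.* We prove by induction that, for $0\le k\le N/B^2$,

$$\begin{gathered}
-D/4\le\xi^k-kD\le1,\qquad|z^k-\rho^2|\le4\rho^2k/N,\\
\eta_j^k=0\quad(j\ge k),\qquad(\xi^k-jD,\eta_j^k)\in W\quad(j<k).
\end{gathered}\tag{24}$$

Here and below, $j$ ranges over $1,\dots,N$. The assertion is clear for $k=0$.

Assume (24). Then $s^k=o(\rho)$, $z^k=(1+o(1))\rho^2$ and $h|\eta_j^k|\le2BhkD\le2/B$. Hence $\|y^k\|=o(\rho)$. At $x^k$, (P1) and (P3) give $Z\le k+(1+B)^2=O(N)$. Thus $Y=o(\rho^2)$ and $\lambda=1+o(\rho^2)$. By (18), the components of $d=d^k$ satisfy

$$d_z=-(1+o(1))\rho^2,\qquad d_s=(1+o(1))\rho,\qquad\|d_y\|=o(\rho).\tag{25}$$

Along the segment $x^k+td$, $0\le t\le1$, the coordinate $\xi$ increases at the rate $(1+o(1))/h$. It never exceeds $ND$, because $s^k+d_s=\rho-\lambda\partial_s\varphi\le\rho$. The slopes of the segment are
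$$\frac{d\eta_j}{d\xi}=-\frac{\rho}{d_s}\Big(h\eta_j^k+\lambda\psi_\eta(\xi^k-jD,\eta_j^k)\Big).$$
By (P1)–(P3), they vanish for $j>k$ and lie in $[-2B,-3/4]$ for $j\le k$. Consequently, along the segment:

- $\eta_j$ remains zero for $j>k$;
- $(\xi-jD,\eta_j)$ remains in $W$ for $j<k$;
- if $k\ge1$, then $(\xi-kD,\eta_k)\in W$ as soon as $\xi\ge kD+D/4$.

By (25), the derivative of $\frac12\|x^k+td-p\|^2$ with respect to $t$ is $(t-2+o(1))\rho^2$. Its derivative with respect to $\xi$ therefore lies in $[-3h\rho^2,-h\rho^2/2]$.

The value $\xi=(k+1)D+1$ is reached at a time $t\le2/N$. Up to that time, $|z-z^k|\le4\rho^2/N$, so $z=(1+o(1))\rho^2$. Since $\eta_j\le0$ and $[l]\le l_++w$, we also have $\varphi_j=O(Bh\rho^2)$ and $\varphi=o(\rho^2)$. This initial part of the segment is therefore feasible.

Let $\tilde x$ be the point of the segment with $\xi=(k+1)D-1$. At $\tilde x$, the $j$th term of $Z$ equals $1$ for $j\le k+1$ and $0$ otherwise. We compare $\tilde x$ with other points $x$ of the segment.

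First suppose $\xi<(k+1)D-D/4$. Only the indices $k$ and $k+1$ can contribute to (23), so we may take $J=2$, and $Z-\tilde Z\ge-2$. Hence
$$\frac{f(x)-f(\tilde x)}{h\rho^2}\ge\frac12\Big(\frac D4-1\Big)-O(B)>0.$$

Next suppose $\xi>(k+1)D+1$. Let $i\ge1$ be the largest integer with $(k+i)D+1\le\xi$. Then $k+i<N$ and $\xi-\tilde\xi\le iD+2$. Only the indices $k+1,\dots,k+i+1$ can contribute, so we may take $J=i+1$. By (P2), $Z-\tilde Z\ge i(1+B)^2-1\ge iB^2$. Hence
$$\frac{f(x)-f(\tilde x)}{h\rho^2}\ge\frac{iB^2}3-3(iD+2)-O(iB)>0.$$
Both strict inequalities hold for large $B$, because $D=B^{3/2}$.

Since $\theta_r\ge f$ and $\theta_r(\tilde x)=f(\tilde x)$, every minimizer in Step 2 has $-D/4\le\xi-(k+1)D\le1$. The other statements in (24) for $k+1$ follow from the description of the segment above. This completes the induction.

For $k\le N/B^2$, the point $x^k$ is feasible and $s^k=o(\rho)$. Using (8), (25) and $s^*=(1+o(1))\rho$, we conclude that

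$$\theta_r(x^k)\ge\tfrac12\|d^k\|^2\ge\rho^2/4,\qquad\|x^k-x^*\|^2\ge\rho^2/4.\tag{26}$$

*Part 4: the Hölder constant.* Fix $B$ large enough for Parts 1–3, and let $C$ denote constants depending only on $B$. By (21), $\|\nabla\psi\|\le C$ and $\|\nabla^2\psi(\xi,\eta)\|\le C/(1+|\xi|)$.

Take two points $u,u'$ and put $E=\|u-u'\|/(h^{3/2}\rho)$. Let $a_j$ be the distance between $(\xi-jD,\eta_j)$ and $(\xi'-jD,\eta_j')$. Let $b_j$ be the distance between the gradients of $\psi$ at these two points. Then
$$\sum_ja_j^2\le(Nh+1)E^2\le2E^2,\qquad b_j\le C\min\Big\{1,\frac{a_j}{1+|\xi-jD|}\Big\}.$$
The second estimate follows from the Hessian bound if $2a_j\le1+|\xi-jD|$, and from the gradient bound otherwise.

If $E\le1$, these estimates give $\sum_jb_j^2\le CE^2$. If $E\ge1$, there are $O(E^{2/3})$ indices with $|\xi-jD|\le E^{2/3}$. Treating them separately gives
$$\sum_jb_j^2\le C\big(E^{2/3}+E^2/E^{4/3}\big).$$
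Since $1/3\le\alpha<1$, in both cases $\sum_jb_j^2\le CE^{2\alpha}$. Therefore
$$\|\nabla\varphi(u)-\nabla\varphi(u')\|^2\le h^2\rho^2\Big(\sum_jb_j\Big)^2+h\rho^2\sum_jb_j^2\le Ch\rho^2E^{2\alpha}.$$
The $\alpha$-Hölder constant of $\nabla c$ is thus at most $C\rho^{1-\alpha}h^{(1-3\alpha)/2}$.

Finally, take $N=B^2\bar k$ and $\rho=\kappa_0h^{q/2}$, where $0<\kappa_0\le1/B$ and $C\kappa_0^{1-\alpha}\le1$. Then (a) holds. Since $h=B^{-7/2}/\bar k$ and $n=B^2\bar k+2$, the theorem follows from (26). □

**Remark 5.3** For $\alpha>1/3$ and $r\ge2$, the problems of Theorem 5.2 satisfy the assumptions of Theorem 5.1 with $\mu=L=K=m=1$. The two bounds therefore match. For $\alpha=1/3$ we have $q=0$, so a bound on the $1/3$-Hölder constant yields no dimension-independent rate at all, even for the smooth problems covered by [12].

**Remark 5.4** Theorem 5.2 concerns the exact line search of [12], and it does not determine the rate in a fixed dimension. Theorem 3.2 concerns merit functions that see the constraint only through its value and gradient at the current point. It does not apply to the regularized gap function [8], which uses all of $S$, or to methods with predetermined steps [7, 15]. Nor does it apply to Han's penalty function [9], which requires an objective function and need not vanish at solutions.
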